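# BEACH: Solving the Configuration Model of Vertex-Labeled Hypergraphs up to a Logarithmic Entropy Error per Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

We present BEACH, a Bose–Einstein Approximation for the Configuration model of Hypergraphs. The model is the uniform distribution over non-degenerate, vertex-labeled hypergraphs with prescribed degrees and edge sizes, with parallel edges allowed. For every realizable input with $n$ vertices and average degree $\bar d$, we prove that the logarithm of the number of such hypergraphs is within $\Lambda=O(n\log(2+\bar d))$ of the optimum of a concave program that can be solved in polynomial time. Equivalently, the model is within relative entropy $\Lambda$ of one with independent geometric edge multiplicities. The order of $\Lambda$ is optimal in the worst case.

The proof is a polynomial-time sampler that preserves all degrees and sizes exactly. We do not prove that it is nearly uniform. We prove that, up to an arbitrarily small total variation error, it gives no hypergraph more than $e^{\Lambda}$ times its uniform probability. As consequences, we obtain deterministic estimates of exponentially small p-values of additive statistics when edge sizes are bounded, and a sharp condensation threshold in a family of dense $k$-uniform inputs, $k\ge3$.

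**CCS Concepts:** • Theory of computation → Random network models; Generating random combinatorial structures; • Mathematics of computing → Hypergraphs; Enumeration.

**Keywords:** Hypothesis Testing, Maximum Entropy, Null Model

## 1 Introduction

A pattern found in a hypergraph is informative only if simpler features of the data do not already explain it. The usual features to control for are the vertex degrees and the edge sizes, and the usual null model treats all hypergraphs that share them as equally likely [8].

The meaning of "equally likely" depends on the labeling. Hypergraphs with labeled edges are binary matrices, which are well understood. When only the vertices are labeled, a hypergraph is a multiset of edges, and those with many parallel edges gain a great deal of weight. Abuissa and Riondato [1] make this distinction precise and give Markov chains, called VaLUH, for the vertex-labeled model.

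Such chains are a means to learn the null distribution of a statistic, and two questions about that distribution remain. The first is structural: what does a typical hypergraph from this model look like, and how does it differ from an edge-labeled one? The second is computational: what can be guaranteed in polynomial time when degrees and sizes are as irregular as in real data?

**Contributions.** We answer both questions up to an entropy error $\Lambda=O(n\log(2+\bar d))$.

- With no assumption on degrees or edge sizes, we determine the logarithm of the number of vertex-labeled hypergraphs up to an additive error $\Lambda$, in deterministic polynomial time (Thm. 4.1).
- In the same generality, we give a polynomial-time sampler with exact degrees and sizes. Up to a negligible error, its density with respect to the null model is at most $e^\Lambda$ (Sect. 4.3).
- We locate the typical values of additive statistics, and bound their p-values from both sides. The bounds are computable in polynomial time for bounded edge sizes. With an error that also depends on the number of variables, the counting estimate extends to all polytopes with an integer rounding property, including richer null models and multi-way tables with arbitrary one-way margins (Sects. 5.1 and 5.2).
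- For dense $k$-uniform inputs with $k$ hubs, $k\ge 3$, we find the exact degree ratio above which one edge takes a constant fraction of the hubs' degrees. This never happens in the edge-labeled model on the same inputs (Sect. 5.3).

These results fall short of nearly uniform sampling, and they do not bound the mixing time of VaLUH. They describe events whose log-probability is much larger than $\Lambda$ in absolute value. They are therefore most informative when edges far outnumber vertices, as in the four largest datasets of [1].

## 2 Related Work

Fu et al. [13] prove that the swap chain mixes rapidly on binary matrices with arbitrary margins, which covers edge-labeled hypergraphs. Two-way contingency tables with arbitrary margins can now also be sampled and approximately counted in polynomial time [7, 21]. These guarantees are far more accurate than ours, but they do not cover multisets of larger edges.

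Another line of work concerns *simple* uniform hypergraphs. Dyer et al. [11] sample them, and Kamčev et al. [17] and Greenhill et al. [14] count them asymptotically, under sparsity or near-regularity assumptions. We allow parallel edges and make no such assumption.

Geometric multiplicities are familiar from canonical ensembles of multigraphs [22]. Barvinok and Hartigan [4] use them to bound from above the number of integer points of any polytope. They obtain asymptotics under regularity conditions, which they verify for certain multi-way tables. Lower bounds for arbitrary margins are harder. Barvinok [2, 3] proves one for two-way tables using permanents, and deduces the shape of a typical table. Brändén et al. [6] sharpen it using Lorentzian polynomials. Our generating function lacks the Lorentzian property that their proof needs.¹ Barvinok and Rudelson [5] give a general estimate for volumes, not for integer points. We know of no earlier lower bound of this kind for arbitrary margins and edges of size three or more. Our condensation result is a hypergraph analogue of a transition for two-way tables found by Barvinok [3] and analyzed by Dittmer et al. [10].

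Our method draws on two ideas from statistics. Engen and Lillegård [12] fix the random seeds of a simulation and then tune its parameters until the sufficient statistics take their observed values. The outcome does not, in general, have the conditional distribution [19]. We bound its density by summing over the bases of a linear program, as Koenker and Bassett [18] do for the distribution of regression quantiles and as in sample compression [20]. Our use of the ellipsoid method for maximum entropy follows Straszak and Vishnoi [23].

¹ Take six vertices and two edges of size two. Let $M_{uv}$ be the number of hypergraphs with degrees $(1,1,0,0,0,0)+\mathbf 1_u+\mathbf 1_v$. On the indicator vectors of $\{1,2\}$ and $\{3,\dots,6\}$, the form $M$ has matrix $\left(\begin{smallmatrix}2&8\\8&40\end{smallmatrix}\right)$, so $M$ has two positive eigenvalues.

## 3 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and set $0\ln0=0$. Floors and inequalities of vectors are taken entrywise, and $x!\doteq\prod_e x_e!$. Constants hidden in $O(\cdot)$ are absolute, except in Cor. 5.4 and its proof.

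### 3.1 Hypergraphs

A *vertex-labeled hypergraph* (VLH) on a set $V$ of $n$ vertices is a multiset of non-empty subsets of $V$, called edges. An *edge-labeled hypergraph* (ELH) is a sequence of such subsets, which we take to be sorted by size.

Fix an observed VLH $\mathring H$ with $m\ge1$ edges and average degree $\bar d$, so that $m\le n\bar d$. Let $\mathcal U$ be the family of all subsets of $V$ whose size occurs in $\mathring H$. It may be exponentially large. We identify a VLH with its vector $x\in\mathbb N^{\mathcal U}$ of multiplicities.

For $e\in\mathcal U$, let $a_e$ be the 0/1 vector that has one coordinate per vertex and one per occurring size, and that records the vertices and the size of $e$. The matrix $A$ with columns $a_e$ has at most $2n$ rows. The *margins* $Ax$ list the degrees of $x$ and its number of edges of each size. Let $b$ be the margins of $\mathring H$.

### 3.2 Null models

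The *VLH configuration model* is the uniform distribution $\psi$ on
$$\mathcal D\doteq\{x\in\mathbb N^{\mathcal U}:Ax=b\}.$$
This is the set of integer points of the polytope $Q\doteq\{z\in\mathbb R_{\ge0}^{\mathcal U}:Az=b\}$.

For any margins $c$, the number of ELHs that give a VLH $x$ is proportional to $1/x!$ [1, Lemma A.2]. Forgetting the order of a uniform ELH with margins $c$ therefore yields $x$ with probability
$$\frac1{x!\,W(c)},\qquad\text{where } W(c)\doteq\sum_{x'\in\mathbb N^{\mathcal U}:\,Ax'=c}\frac1{x'!}.\tag{1}$$

An *additive statistic* has the form $q\cdot x$ with $q\in[0,1]^{\mathcal U}$. Examples are the number of edges inside communities and any entry of the adjacency matrix of the clique expansion. Its p-value at $t$ is $\mathsf p(t)\doteq\psi(q\cdot x\ge t)$.

### 3.3 Maximum entropy

The geometric distribution on $\mathbb N$ with mean $z$ has entropy
$$g(z)\doteq(1+z)\ln(1+z)-z\ln z,$$
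which is the largest possible for that mean. Define
$$G(z)\doteq\sum_e g(z_e),\qquad S\doteq\max_{z\in Q}G(z),\tag{2}$$
and let $z^*$ be the unique maximizer. In the *Bose–Einstein ensemble* $\mathsf B$, the multiplicities are independent geometric variables with means $z^*_e$. The following is essentially due to Barvinok and Hartigan [4], and we recall the proof in Appendix A.

**Fact 3.1.** *A compact convex set $\mathcal K\subseteq\mathbb R^{\mathcal U}_{\ge0}$ has at most $\exp(\max_{\mathcal K}G)$ integer points. Moreover, $\mathsf B(x)=e^{-S}$ for every $x\in\mathcal D$.*

The relative entropy of $\psi$ with respect to $\mathsf B$ is thus exactly $S-\ln|\mathcal D|$.

## 4 Counting and Sampling in the VLH Configuration Model

Our main result bounds this quantity on every input. We have not optimized the constant.

**Theorem 4.1.** *Let $\Lambda\doteq50\,n\ln(2+\bar d)$. For every observed VLH:*

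1. *$S-\Lambda\le\ln|\mathcal D|\le S$.*
2. *$S$ can be computed within additive error $1$, deterministically, in time $\mathrm{poly}(n,m)$.*
3. *There is a distribution $\nu$ on $\mathcal D$ with $\nu(x)\le e^{\Lambda-S}\le e^\Lambda\psi(x)$ for all $x\in\mathcal D$. It can be sampled within total variation distance $\delta$ in time $\mathrm{poly}(n,m,\ln(1/\delta))$.*

The order of the error in part 1 cannot be improved. If all edges have size one and all degrees equal $d\ge1$, then $|\mathcal D|=1$ and $S=n\,g(d)\ge n\ln(1+d)$.

The sampler has two stages. A random linear program chooses the repeated edges, and a uniform ELH supplies the rest. We describe the second stage first.

### 4.1 The edge-labeled case

For ELHs, the role of $G$ is played by
$$\Phi(u)\doteq\sum_e\phi(u_e),\qquad\phi(t)\doteq t-t\ln t.$$
The next lemma follows from an inequality of Gurvits [16]. The proof is in Appendix A.

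**Lemma 4.2.** *Let $u\in\mathbb R^{\mathcal U}_{\ge0}$ be such that $c=Au$ is an integer vector and $c\le b$. Then*
$$W(c)\ge e^{\Phi(u)}\big(e(1+\bar d)\big)^{-2n}.$$
*In particular, some hypergraph has margins $c$.*

### 4.2 Calibrate: a linear program with random costs

Suppose that we draw independent geometric multiplicities with ratios $e^{-\theta\cdot a_e}$. For any *fixed* parameter $\theta$, each point of $\mathcal D$ has probability at most $e^{-S}$, but the outcome almost never lies in $\mathcal D$. We instead fix the random seeds first and then choose $\theta$ so that the margins come out right. The parameter now depends on the seeds. However, it is pinned down by very few of them, and this is enough to keep the bound on the probabilities.

We need two families of distributions, indexed by $\kappa\in\{0,1\}$. Define weights $\omega$ by
$$\sum_{w\ge0}\omega(w)p^w=\frac{e^{-\kappa p}}{1-p},\qquad\text{that is,}\qquad\omega(w)=\sum_{i\le w}\frac{(-\kappa)^i}{i!}\in[0,1].\tag{3}$$
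For $t>0$ and $y\ge0$, let
$$\Psi(t)\doteq-\kappa e^{-t}-\ln(1-e^{-t}),\qquad\mu_t(w)\doteq\omega(w)e^{-tw-\Psi(t)},\qquad h(y)\doteq\inf_{t>0}\big(ty+\Psi(t)\big).$$
For $\kappa=0$, the distribution $\mu_t$ is geometric and $h=g$. For $\kappa=1$, it becomes geometric once an independent Poisson variable of mean $e^{-t}$ is added. In both cases, for $j\ge1$, the tail $\mu_t([j,\infty))$ decreases continuously and strictly from $1$ to $0$ as $t$ goes from $0$ to $\infty$.

The input of Calibrate consists of $\kappa$, a positive integer $m$, a set $L$ of $N\ge1$ indices, real vectors $(a_e)_{e\in L}$ whose span has dimension at most $R$, and a target $y\in\mathbb R^L_{\ge0}$. We require that every $x\ge0$ with $\sum_ex_ea_e=\sum_ey_ea_e$ has $\sum_ex_e\le m$.

1. Draw independent uniform seeds $U_e\in(0,1)$, $e\in L$. Redraw all of them until $\sum_e(U_e(1-U_e))^{-1/2}\le7N$.
2. For $1\le j\le m+1$, let the *threshold* $T_{e,j}$ be the value of $t$ with $\mu_t([j,\infty))=U_e$.
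3. Solve the linear program
$$\max\sum_{e,j}T_{e,j}\,\xi_{e,j}\quad\text{subject to}\quad0\le\xi_{e,j}\le1,\quad\sum_{e,j}\xi_{e,j}\,a_e=\sum_ey_ea_e,\tag{4}$$
and return $X_e\doteq\sum_j\xi_{e,j}$.

The output $X$ has the same margins as $y$. The next lemma, proved in Appendix A, is the core of our analysis. It says that $X$ is almost integral and is spread over many outcomes.

**Lemma 4.3.** *There is a random set $J\subseteq L$ with $|J|\le R$ such that, almost surely, $X$ is integral outside $J$ and is determined by $J$ and its entries outside $J$. For every $J_0\subseteq L$ and $w\in\mathbb N^{L\setminus J_0}$,*
$$\Pr\big(J=J_0,\ X_{L\setminus J_0}=w\big)\le K\exp\Big(-\sum_{e\in L}h(y_e)\Big)\prod_{e\in L\setminus J_0}\omega(w_e),$$
*where $K\doteq2\big(2e(1+m/R)(1+7N/R)^2\big)^R$.*

### 4.3 BEACH: arbitrary edge sizes

Running Calibrate on all of $\mathcal U$ could take exponential time, and the error would grow with $\ln|\mathcal U|$. BEACH runs it only on the edges that are likely to be repeated.

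**Definition 4.4.** A *sketch* is a set $L\subseteq\mathcal U$ and a vector $\hat z\in\mathbb R^L_{>0}$ such that, for some $z\in Q$:

- $|L|\le3m^2/n$, and $z_e\le2n/m$ for $e\notin L$;
- $\hat z_e\le z_e$ for $e\in L$, and $\sum_{e\in L}(z_e-\hat z_e)\le1$;
- $\sum_{e\in L}g(\hat z_e)+\sum_{e\notin L}g(z_e)\ge S-1$.

The restriction of $z^*$ to $\{e:z^*_e\ge n/m\}$ is a sketch. The slack in the definition leaves room for numerical error.

**Lemma 4.5.** *A rational sketch, and a number within $1$ of $S$, can be computed deterministically in time $\mathrm{poly}(n,m)$.*

The proof is in Appendix B. BEACH works as follows.

1. Compute a sketch. For $e\in L$, set $p_e\doteq\hat z_e/(1+\hat z_e)$ and $y_e\doteq\hat z_e-p_e$.
2. Run Calibrate with $\kappa=1$, $R=2n$ and target $y$, obtaining $X$. Set $X_e=0$ outside $L$. If $L$ is empty, set $X=0$.
3. Draw a uniform ELH with margins $b-A\lfloor X\rfloor$, forget the order of its edges, and add it to $\lfloor X\rfloor$.

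Let $\nu$ be the distribution of the result.

**Lemma 4.6.** *The margins in step 3 are realizable, and $\nu(x)\le e^{\Lambda-S}$ for every $x\in\mathcal D$.*

The proof is in Appendix A. A hypergraph can be split between the two stages in many ways. The weights $\omega$ of Eq. (3) and the weights $1/x!$ of Eq. (1) are matched so that these ways have total weight one.

*Proof of Theorem 4.1.* The distribution $\nu$ is supported on $\mathcal D$, so Lemma 4.6 gives $1\le|\mathcal D|\,e^{\Lambda-S}$. Together with Fact 3.1, this proves part 1 and the inequalities in part 3. Part 2 is Lemma 4.5. The running time in part 3 is verified in Appendix B. □

## 5 Consequences for Hypothesis Testing

All proofs for this section are in Appendix A.

### 5.1 Typical hypergraphs

An event that is rare enough under independent multiplicities is also rare under the null model and under BEACH.

**Corollary 5.1.** *For every input and every event $\mathcal A\subseteq\mathbb N^{\mathcal U}$, both $\psi(\mathcal A)$ and $\nu(\mathcal A)$ are at most $e^\Lambda\,\mathsf B(\mathcal A)$.*

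*In particular, fix $q\in[0,1]^{\mathcal U}$ and $\delta\in(0,1)$. Let $\ell\doteq\Lambda+\ln(2/\delta)$, let $\sigma^2\doteq\sum_eq_e^2z^*_e(1+z^*_e)$, and let $z_{\max}$ be the largest $z^*_e$ with $q_e>0$. Under either distribution, each of the following holds with probability at least $1-\delta$:*
$$|q\cdot x-q\cdot z^*|=O\big(\sigma\sqrt\ell+(1+z_{\max})\ell\big),$$
$$\Big|\,|\{e:x_e\ge1\}|-\sum_e\frac{z^*_e}{1+z^*_e}\Big|=O\big(\sqrt{m\ell}+\ell\big).$$

For example, whenever $m\gg\Lambda$, the program in Eq. (2) predicts the number of distinct edges up to $o(m)$.

### 5.2 p-values and richer null models

Lemma 4.3 uses nothing about hypergraphs. Say that a polytope $Q=\{z\in\mathbb R^N_{\ge0}:Az=b\}$ has the *rounding property* if, for every $z\in Q$, some integer point $x\in Q$ satisfies $x\ge\lfloor z\rfloor$. The following polytopes have it:

- the polytope of the VLH configuration model;
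- its refinement that also preserves the number of incidences between each edge size and each class of a given partition of the vertices, such as the partition by degree;
- the polytope of multi-way contingency tables with given one-way margins.

**Theorem 5.2.** *Let $Q=\{z\in\mathbb R^N_{\ge0}:Az=b\}$ be non-empty and have the rounding property. Assume that $A$ has rank at most $\rho$ and that $\sum_ez_e=m\ge1$ on $Q$. For $q\in[0,1]^N$, let*
$$S_t\doteq\max\{G(z):z\in Q,\ q\cdot z\ge t\},$$
*with $\max\emptyset=-\infty$. The number $Z_t$ of integer points $x\in Q$ with $q\cdot x\ge t$ satisfies*
$$S_{t+\rho+1}-O\Big(\rho\ln\Big(2+\frac{N+m}\rho\Big)\Big)\le\ln Z_t\le S_t.$$

Taking $t=-\rho-1$ estimates the number of all integer points. For the configuration model we obtain the following.

**Corollary 5.3.** *If all edges have size at most $k$, then every additive statistic satisfies*
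$$S_{t+2n+1}-S-O\big(nk\ln(2n)+\Lambda\big)\le\ln\mathsf p(t)\le S_t-S+\Lambda.$$

For fixed $k$ and rational data, the two sides are values of concave programs of polynomial size. An empirical p-value cannot resolve probabilities below the reciprocal of the number of samples. Corollary 5.3 covers the opposite range, where the p-value is exponentially small. It is too coarse to distinguish, say, $0.01$ from $0.1$.

### 5.3 Condensation

The choice of labeling can change a null model qualitatively. Fix $k\ge3$ and $\zeta,\gamma>0$. Consider realizable $k$-uniform inputs with $n\to\infty$ ordinary vertices, all of the same degree $d=(\zeta+o(1))\binom n{k-1}$, and $k$ additional *hubs*, all of the same degree $(\gamma+o(1))d$. Let $e_0$ be the edge formed by the hubs, and set
$$r\doteq\Big(\frac\zeta{1+\zeta}\Big)^{(k-1)/k},\qquad\gamma_c\doteq\frac r{\zeta(1-r)}.$$

**Corollary 5.4.** *With probability tending to one, the multiplicity of $e_0$ is $(\max\{\gamma-\gamma_c,0\}+o(1))\,d$ in a uniform VLH, and is $O(n)=o(d)$ in a uniform ELH.*

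For $k=3$ and $\zeta=1$, the threshold is about $1.70$. As $\zeta\to\infty$, it tends to $k/(k-1)$. A heavily repeated edge among moderately large hubs can thus be typical under one labeling and highly significant under the other.

## 6 Conclusions and Future Work

For all degrees and edge sizes, the VLH configuration model is a Bose–Einstein ensemble up to $O(\log(2+\bar d))$ nats per vertex. One concave program determines its entropy to this accuracy. One random linear program, followed by an edge-labeled sample, produces hypergraphs with exact margins and the same entropy guarantee.

The main remaining problem is nearly uniform sampling in polynomial time on all inputs, by VaLUH or by any other method. It would also be useful to correct $S$ by an explicit term for each vertex, in order to reach moderate p-values, and to test BEACH as an initializer for Markov chains.

## A Additional Theoretical Results

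*Proof of Fact 3.1.* Let $x$ be uniform on the integer points of $\mathcal K$. Its entropy is at most the sum of the entropies of its entries, hence at most $G(\mathbb Ex)$. Since $\mathbb Ex\in\mathcal K$, the first claim follows.

As $g'(0^+)=\infty$, we have $z^*_e=0$ only if $z_e=0$ on all of $Q$. For $x\in\mathcal D$, we can therefore move from $z^*$ in both directions along $x-z^*$ without leaving $Q$. Optimality gives $\sum_eg'(z^*_e)(x_e-z^*_e)=0$, where the sum is over the support of $z^*$. Over the same range,
$$-\ln\mathsf B(x)=\sum_e\big(g(z^*_e)+g'(z^*_e)(x_e-z^*_e)\big)=S.\qquad\square$$

*Proof of Lemma 4.2.* We use the following result of Gurvits [16]. Let $P$ be a homogeneous polynomial with non-negative coefficients that is *stable*, meaning that it does not vanish when all variables have positive real part. If $d\in\mathbb N^n$ sums to $\deg P$, then the coefficient of $s^d$ in $P$ is at least
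$$\prod_v\frac{d_v^{d_v}e^{-d_v}}{d_v!}\ \inf_{s>0}\frac{P(s)}{s^d}.$$

Let $c$ consist of the degrees $d_v$ and the counts $m_k$. Take $P=\prod_kE_k^{m_k}$, where $E_k(s)=\sum_{|e|=k}s^e$ and $s^e=\prod_{v\in e}s_v$. Elementary symmetric polynomials are stable, so $P$ is stable. Its coefficient of $s^d$ is $W(c)\prod_km_k!$. For $m_k>0$, the weighted AM–GM inequality with weights $u_e/m_k$ gives
$$E_k(s)^{m_k}\ge\prod_{|e|=k,\ u_e>0}(m_ks^e/u_e)^{u_e}.$$
Multiplying over $k$, we get $P(s)/s^d\ge e^{\Phi(u)}\prod_km_k^{m_k}e^{-m_k}$. Hence
$$W(c)\ge e^{\Phi(u)}\prod_i\frac{c_i^{c_i}e^{-c_i}}{c_i!}\ge e^{\Phi(u)}\prod_i\frac1{e(1+c_i)}.$$
The vector $c$ has at most $2n$ entries, and they sum to at most $n\bar d+m\le2n\bar d$. A second use of AM–GM completes the proof. □

*Proof of Lemma 4.3.* Each term of the sum in step 1 has mean $\pi$. By Markov's inequality, a draw is accepted with probability more than $1/2$. We may therefore work with unconditioned independent seeds, intersect our event with acceptance, and lose a factor $2$.

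**The dual solution.** The program (4) is feasible because $y_e\le m$. Its dual minimizes
$$\theta\cdot\sum_ey_ea_e+\sum_{e,j}\max\{T_{e,j}-\theta\cdot a_e,\,0\}$$
over $\theta$ in the span of the $a_e$. This function is bounded below, and it is affine on each cell of the arrangement of hyperplanes $\theta\cdot a_e=T_{e,j}$. No cell contains a line, so the minimum is attained at a vertex $\theta$ of the arrangement.

Put $t_e\doteq\theta\cdot a_e$. Since $\theta$ is a vertex, there is a set $J$ such that $(a_e)_{e\in J}$ is a basis of the span and each $t_e$, $e\in J$, is a threshold of $e$. Choose $\theta$ and $J$ by any fixed rule.

By complementary slackness, $\xi_{e,j}=1$ if $T_{e,j}>t_e$, and $\xi_{e,j}=0$ if $T_{e,j}<t_e$. The thresholds are non-increasing in $j$ and $X_e\le m$, so $t_e\ge T_{e,m+1}>0$ for all $e$.

For $e\in J$, let $j_1,\dots,j_2$ be the indices of the thresholds equal to $t_e$. Then $j_1-1\le X_e\le j_2$. It follows that
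$$t_e=T_{e,j_e}\quad\text{for some integer }j_e\ge1\text{ with }X_e\le j_e\le X_e+1.\tag{5}$$

For each fixed basis and each fixed choice of indices $j_e$, the corresponding vertex is a function of the seeds in the basis. The thresholds outside the basis are independent of these seeds and have no atoms. There are finitely many choices, so almost surely no $t_e$ with $e\notin J$ is a threshold of $e$. Therefore
$$X_e=|\{j:T_{e,j}>t_e\}|\qquad\text{for }e\notin J.\tag{6}$$
These entries are integers. They determine the entries in $J$, by the equality constraint in (4) and the linear independence of $(a_e)_{e\in J}$.

**The probability of one outcome.** Fix $J_0$ and $w$. We may assume that they determine a non-negative vector $x$ with the same margins as $y$, since otherwise the probability is zero. By Eq. (5), there are at most $2^R$ choices of $(j_e)_{e\in J_0}$. Fix one, and condition on the seeds in $J_0$. This fixes $\theta$ and all the $t_e$. Only the case where every $t_e$ is positive contributes.

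We have $T_{e,j}>t$ exactly when $U_e<\mu_t([j,\infty))$, and $w_e\le m$. So the right side of Eq. (6) equals $w_e$ with probability $\mu_{t_e}(w_e)$, independently for $e\notin J_0$. The conditional probability of our event is thus at most
$$\prod_{e\notin J_0}\mu_{t_e}(w_e)=\prod_{e\notin J_0}\omega(w_e)\cdot\exp\Big(-\sum_{e\in L}\big(t_ex_e+\Psi(t_e)\big)\Big)\cdot\prod_{e\in J_0}e^{t_ex_e+\Psi(t_e)}.\tag{7}$$
Since $x$ and $y$ have the same margins, $\sum_et_ex_e=\sum_et_ey_e$. Whatever the value of $\theta$, the middle factor is therefore at most $\exp(-\sum_eh(y_e))$.

**The cost of the basis.** Let $e\in J_0$, and write $t=t_e$ and $j=j_e$. As $\omega\le1$,
$$U_e=\mu_t([j,\infty))\le\frac{e^{-tj-\Psi(t)}}{1-e^{-t}}\le e^{1-tj},\qquad1-U_e=\mu_t([0,j-1])\le j\,e^{-\Psi(t)}.\tag{8}$$
Together with Eq. (5), these give
$$e^{tx_e+\Psi(t)}\le\frac{e\,(1+x_e)}{U_e(1-U_e)}.$$
We have $|J_0|\le R$ and $\sum_{e\in J_0}x_e\le m$. Acceptance requires $\sum_{e\in J_0}(U_e(1-U_e))^{-1/2}\le7N$. By AM–GM, the last factor in Eq. (7) is then at most $e^R(1+m/R)^R(1+7N/R)^{2R}$.

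Average over the seeds in $J_0$, sum over the at most $2^R$ choices of indices, and include the factor $2$ for acceptance. This gives the stated bound. □

*Proof of Lemma 4.6.* Let $R=2n$ and $N=|L|$, and let $z\in Q$ be as in Definition 4.4. Define $u_e\doteq z_e$ for $e\notin L$, and
$$u_e\doteq p_e+(z_e-\hat z_e)+(X_e-\lfloor X_e\rfloor)\qquad\text{for }e\in L.$$
Then $u\ge0$. Since $X$ and $y=\hat z-p$ have the same margins, $Au=b-A\lfloor X\rfloor$. By Lemma 4.2, these margins are realizable.

**Adding the entropies.** For $\kappa=1$, the derivative of $ty_e+\Psi(t)$ vanishes at $t=-\ln p_e$, because $y_e=p_e^2/(1-p_e)$. By convexity, $h(y_e)=-y_e\ln p_e-p_e-\ln(1-p_e)$, and so
$$h(y_e)+\phi(p_e)=g(\hat z_e).$$
On $L$, we have $p_e\le u_e\le3$ and $\sum_e(u_e-p_e)\le R+1$. Also $\phi'\ge-\ln3$ on $(0,3]$.

Outside $L$, we have $g(z_e)-\phi(z_e)=(1+z_e)\ln(1+z_e)-z_e\le z_e^2/2$. These terms sum to at most $n$, since $z_e\le2n/m$ and $\sum_ez_e=m$. Altogether,
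$$\sum_{e\in L}h(y_e)+\Phi(u)\ge S-1-n-(R+1)\ln3.\tag{9}$$

**Summing over the splits.** Fix $x\in\mathcal D$. A pair $(J_0,w)$ as in Lemma 4.3 determines $X$. Given this pair, the output is $x$ exactly when step 3 produces $x-\lfloor X\rfloor$. By Eq. (1), Lemmas 4.2 and 4.3, and Eq. (9), the pair contributes to $\nu(x)$ at most
$$K\,3^{R+1}\big(e(1+\bar d)\big)^Re^{n+1-S}\prod_{e\in L\setminus J_0}\frac{\omega(w_e)}{(x_e-w_e)!}.$$
Multiplying Eq. (3) by $e^p$ shows that $\sum_{w\le i}\omega(w)/(i-w)!=1$ for every $i\in\mathbb N$. Hence the last product sums to $1$ over all $w\le x_{L\setminus J_0}$.

There are at most $\binom{N+R}R\le(e(1+N/R))^R$ sets $J_0$. Therefore
$$e^S\nu(x)\le6e\,\Big[6e^{7/2}(1+m/R)(1+7N/R)^2(1+N/R)(1+\bar d)\Big]^R.$$
The same bound holds if $L$ is empty. Put $D=2+\bar d$. Using $m/R\le\bar d/2$, $N/R\le3\bar d^2/2$ and $R\ge2$, the right side is at most $(2^{17}D^8)^R\le D^{25R}=e^\Lambda$. □

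*Proof of Corollary 5.1.* By Theorem 4.1 and Fact 3.1, both $\psi(x)$ and $\nu(x)$ are at most $e^{\Lambda-S}=e^\Lambda\mathsf B(x)$ on $\mathcal D$. This proves the first claim.

A geometric variable $Y$ with mean $z$ satisfies
$$\ln\mathbb Ee^{\lambda(Y-z)}=-\lambda z-\ln\big(1-z(e^\lambda-1)\big)\le2\lambda^2z(1+z)\qquad\text{for }|\lambda|\le\frac1{4(1+z)}.$$
By the Chernoff bound, the first estimate fails under $\mathsf B$ with probability at most $2e^{-\ell}$. Under $\mathsf B$, the number of distinct edges is a sum of independent Bernoulli variables with total mean at most $m$. Bernstein's inequality then gives the same failure probability for the second estimate. Finally, $2e^{\Lambda-\ell}=\delta$. □

*The rounding property of the examples in Sect. 5.2.* The vector $u=z-\lfloor z\rfloor$ has integer margins, and it suffices to realize them. For tables, any non-negative integer one-way margins with a common total are realizable.

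The first example is the second with a single class. In the second, let $m_k$ be the mass of $u$ on edges of size $k$, and let $d_{k,v}\in[0,m_k]$ be the part of that mass on edges containing $v$. The sums of $d_{k,v}$ over $k$ are integers, and so are its sums over each class of vertices. By integrality of flows, we can replace the $d_{k,v}$ by integers with the same bounds and the same sums. For each $k$, list each vertex $v$ consecutively $d_{k,v}$ times, and deal this list cyclically to $m_k$ edges. Every edge receives $k$ distinct vertices. □

*Proof of Theorem 5.2.* The upper bound is the first claim of Fact 3.1, whose proof applies to any finite index set.

For the lower bound, let $R=\rho+1$ and let $y$ attain $S_{t+R}$. Run Calibrate on all $N$ indices with $\kappa=0$, vectors $(a_e,q_e)$ and target $y$. The output satisfies $X\in Q$ and $q\cdot X\ge t+R$, and it has at most $R$ fractional entries. By the rounding property, we can choose an integer point $x\ge\lfloor X\rfloor$ of $Q$. Then $q\cdot x\ge t$, and the entries of $x-\lfloor X\rfloor$ sum to at most $R$.

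The point $x$, the set $J$ and the vector $x-\lfloor X\rfloor$ together determine $X$ outside $J$. There are at most $\binom{N+R}R$ choices for each of the last two. Here $h=g$ and $\omega\equiv1$, so Lemma 4.3 shows that each $x$ is produced with probability at most $K\binom{N+R}R^2e^{-S_{t+R}}$. These probabilities sum to one over at most $Z_t$ points. □

*Proof of Corollary 5.3.* We have $\mathsf p(t)=Z_t/|\mathcal D|$. Apply Theorem 5.2 with $\rho=2n$ and $N\le(n+1)^k$, together with part 1 of Theorem 4.1. □

*Proof of Corollary 5.4.* Constants here may depend on $k$, $\zeta$ and $\gamma$. For large $n$, all degrees lie strictly between $0$ and $m$. The degree vector divided by $m$ is then in the relative interior of the convex hull of the indicator vectors of $k$-sets. So $Q$ has a strictly positive point, and $z^*>0$.

By symmetry, $z^*_e$ depends only on the number $i$ of hubs in $e$. Call this value $z_i$, and put $p_i=z_i/(1+z_i)$. Optimality makes $g'(z_i)=-\ln p_i$ affine in $i$, so
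$$p_i=p_0^{1-i/k}\,p_k^{i/k}.$$
Edges that meet the hubs have total mass $O(n^{k-1})$, hence $z_0\to\zeta$. Since $p_k<1$, it follows that $z_i=O(1)$ for $i<k$, and that $z_1\le\zeta\gamma_c+o(1)$. Moreover, $z_1\to\zeta\gamma_c$ along any subsequence on which $z_k\to\infty$.

The degree constraint of a hub reads
$$\gamma=\frac{z_k}d+\frac{z_1}\zeta+o(1).$$
So every limit point of $z_k/d$ is at least $\gamma-\gamma_c$, and every positive limit point equals $\gamma-\gamma_c$. Thus $z_k/d\to\max\{\gamma-\gamma_c,0\}$.

Let $q$ indicate the edges other than $e_0$ that contain a fixed hub. On $Q$, the multiplicity of $e_0$ is the degree of that hub minus $q\cdot x$. Apply Corollary 5.1 with $\delta=1/n$, for which $\sigma^2=O(n^{k-1})$, $z_{\max}=O(1)$ and $\ell=O(n\ln n)$. The deviation is $O(n^{k/2}\sqrt{\ln n})$, which is $o(d)$ because $k\ge3$.

For ELHs, let $u$ maximize $\Phi$ on $Q$. As above, $\ln u_i$ is affine in $i$ and $u_0\to\zeta$. The hub constraint gives $u_1=O(1)$, so $u_k=u_0(u_1/u_0)^k=O(1)$. By optimality, independent Poisson multiplicities with means $u_e$ give probability $e^{-\Phi(u)}/x!$ to each $x\in\mathcal D$. By Lemma 4.2, the distribution in Eq. (1) is at most $e^{O(n\ln n)}$ times this product distribution. A Poisson variable with bounded mean exceeds $Cn$ with probability at most $e^{-(C-o(1))n\ln n}$. A large enough constant $C$ gives the claim. □

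## B Running Time

*Proof of Lemma 4.5.* On the set where $\theta\cdot a_e>0$ for all $e\in\mathcal U$, define
$$F(\theta)\doteq\theta\cdot b-\sum_e\ln\big(1-e^{-\theta\cdot a_e}\big),\qquad z(\theta)_e\doteq\frac1{e^{\theta\cdot a_e}-1}.$$
The function $F$ is convex and $\nabla F(\theta)=b-Az(\theta)$. Since $g(z)\le tz-\ln(1-e^{-t})$ for all $t>0$, we have $F\ge S\ge0$.

**A regularized optimum.** Let $\varepsilon=2^{-P}$, where $P$ is a sufficiently large polynomial in $n$ and $m$. Let $\theta^*$ minimize $F(\theta)+\varepsilon\|\theta\|^2/2$. This objective is at most $nm+3$ at the point with vertex coordinates $0$ and size coordinates $n$. Hence $\varepsilon\|\theta^*\|^2\le2(nm+3)$.

The vector $\tilde z=z(\theta^*)$ satisfies $A\tilde z-b=\varepsilon\theta^*$. It follows that
$$\|A\tilde z-b\|\le\sqrt{2\varepsilon(nm+3)},\qquad G(\tilde z)=F(\theta^*)+\varepsilon\|\theta^*\|^2\ge F(\theta^*)\ge S.$$

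We use the following sensitivity bound [9]. Suppose that an integer matrix $M$ has $N$ columns and all its subdeterminants are at most $\Delta$ in absolute value. If $Mz\le c$ is feasible, then every solution of $Mz\le c'$ is within $\ell_\infty$ distance $N\Delta\|c-c'\|_\infty$ of a solution of $Mz\le c$.

In our case, $N\le2^n$ and $\Delta\le(2n)!$. So some $z\in Q$ is within $\eta\doteq2^{-P/3}$ of $\tilde z$ in each coordinate. The function $g$ is increasing and subadditive, so $|g(s)-g(t)|\le g(|s-t|)$, and $g(\eta)=O(\sqrt\eta)$. Thus $G(z)$, $G(\tilde z)$ and $F(\theta^*)$ are all within $O(2^n\sqrt\eta)$ of $S$.

**Computing it.** The entries of $\tilde z$ sum to at most $m+1$, so $\theta^*\cdot a_e\ge1/(m+2)$ for all $e$. We minimize over the points of a ball of radius $2^{O(P)}$ that satisfy $\theta\cdot a_e\ge1/(2m+4)$ for all $e$. This set contains a ball of inverse-polynomial radius around $\theta^*$. A violated constraint can be found by sorting the vertex coordinates.

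On this set, polynomially many terms of the series
$$-\sum_e\ln\big(1-e^{-\theta\cdot a_e}\big)=\sum_{j\ge1}\frac1j\sum_ee^{-j\theta\cdot a_e}$$
give any polynomial number of bits of accuracy, and the same holds for its gradient. For each edge size, the inner sum is a multiple of an elementary symmetric polynomial. The usual recurrence evaluates it in floating point, using only positive terms. The ellipsoid method [15] and strong convexity therefore give $\theta^*$ and $F(\theta^*)$ to any polynomial number of bits.

**Listing $L$.** Let $\theta$ be the computed point. Let $L$ consist of the edges with $z(\theta)_e\ge n/m$, where the equivalent upper bound on $\theta\cdot a_e$ is replaced by an accurate rational approximation. There are at most $3m^2/n$ such edges. They can be listed by backtracking, because the cheapest completion of a partial edge is found by sorting.

For $e\in L$, let $\hat z_e$ be a rational number in $[\tilde z_e-3\eta,\ \tilde z_e-\eta]$. For $P$ large enough, all conditions of Definition 4.4 hold with the point $z$ above. □

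*Running time of BEACH.* In step 3, a flow computation gives one binary matrix with the required margins. The lazy swap chain on such matrices is within total variation distance $\delta$ of uniform after $\binom m2\binom n2(mn\ln2+\ln(1/\delta))$ steps [13, Thm. 2.2]. In Calibrate, $O(\ln(1/\delta))$ draws of the seeds suffice except with probability $\delta$, and the program (4) has polynomial size.

It remains to check that finite precision suffices. Below, "poly" means a polynomial in $n$, $m$ and $\ln(1/\delta)$. By complementary slackness and the proof of Lemma 4.3, $X$ is determined by the signs of the differences $T_{e,j}-\theta\cdot a_e$ at the vertices $\theta$ of the arrangement. There are $2^{\mathrm{poly}}$ such differences. Each is a linear form in the thresholds, with coefficients of absolute value at most $2^{\mathrm{poly}}$.

Except with probability $O(\delta)$, all seeds lie in $[\delta/N,1-\delta/N]$. By Eq. (8), all thresholds then lie between $2^{-\mathrm{poly}}$ and $\mathrm{poly}$. The derivative of $t\mapsto\mu_t([j,\infty))$ is at most the mean of $\mu_t$ in absolute value, hence at most $1/t$. So the thresholds have densities at most $2^{\mathrm{poly}}$ in this range.

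Within one edge, $T_{e,1}=T_{e,2}$, and we store these as one number. For $j\ge2$ and $t=T_{e,j}$, Eq. (8) and $\omega(j)\ge1/3$ give $\mu_t(j)\ge U_e(1-e^{-t})/3$. Therefore $T_{e,j}-T_{e,j+1}\ge2^{-\mathrm{poly}}$.

By a union bound, except with probability $O(\delta)$, every difference that is not identically zero exceeds $2^{-\mathrm{poly}}$ in absolute value. The same holds for the distance of the sum in step 1 from $7N$, because each term is a strongly convex function of its seed. Polynomially many bits of the seeds and thresholds therefore give the same $X$, and the thresholds can be found by bisection. Rescaling $\delta$ by a constant completes the proof of part 3 of Theorem 4.1. □
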